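# A Sharp Entropy Bound for Broadcast Queueing Systems in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an explicit heavy-traffic lower bound on the entropy of the coarsely quantized workload under any stable scheduling policy. Channel states and arrivals are i.i.d., rates and arrivals are bounded, and the arrival covariance is nondegenerate. The load approaches an exposed point of the ergodic rate region with a positive normal or, for finitely many channel states and rates, any boundary point.

When the fluctuations of different queues are uncorrelated, MaxWeight with weights inversely scaled by the variances attains the bound. It is thus exactly optimal for this criterion without resource pooling. For correlated fluctuations, a modified rule attains the bound at smooth exposed points under a positivity condition.

The bound also limits the mean backlog of policies that see only the current queue and channel states. Take $M$ users, a smooth curved region, isotropic fluctuations and an arrival density of bounded variation, and average the Euclidean backlog over a set of boundary normals. If this set covers a fraction $1/\sqrt2$ of all positive directions, MaxWeight is within a factor $1+1/M$ of every such policy in heavy traffic. Among policies whose backlog collapses onto a ray, the factor tends to one as the set fills all directions.

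## I. Introduction

A base station serving $M$ users can keep its queues stable in many ways. MaxWeight [2] maximizes a weighted sum rate with the queue lengths as weights, and large classes of other weights also work [3], [4]. Zhou and Wunder [1] proposed to study all such policies through the map from queue state to weight vector, read as a normal of the ergodic rate region. They observed that, near a boundary point, the weights must stay close to its normal in almost every slot. Stability gives no reason to prefer one admissible map to another. We ask how far the backlog can be confined, and which weights do this best.

The answer is known when the load approaches the interior of a facet, a case called complete resource pooling. The workload is then a scalar, and MaxWeight minimizes it [5], [6]. However, Gaussian and continuously fading broadcast channels typically have curved regions, and on lower-dimensional faces of a polytope the workload is a vector.

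For the input-queued switch, the behavior of MaxWeight is well understood [7]–[9], but its mean backlog is almost twice the lower bound obtained from pooled single queues [8]. Without pooling, optimality results concern the overflow exponent of the policy's own Lyapunov function [10], or worst-case networks up to constant factors [11], [12]. For curved tradeoffs, the argument of Berry and Gallager [13] gives orders of growth.

This paper proves a multidimensional converse with the exact constant. Under the assumptions of Section II, the results are as follows.

1. The workload entropy of every stable policy is bounded below in terms of a covariance determinant and the volume of a polar body (Theorem 1). The policy may know the load and remember the entire past.
2. Variance-weighted MaxWeight attains the bound for uncorrelated fluctuations. A modified rule covers correlated fluctuations at smooth exposed points, under a positivity condition (Theorem 2).
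3. For smooth curved regions and regular arrival densities, the bound gives a converse for the mean backlog of all queue-length based policies, averaged over load directions (Theorem 3). For isotropic fluctuations and a large set of directions, MaxWeight nearly meets it.

To our knowledge, the entropy bound and the resulting optimality of MaxWeight are new. The main step is to use an optimal transport potential as a Lyapunov function. Combining such a potential with the arithmetic–geometric mean inequality comes from the transport proofs of sharp Sobolev inequalities [14]. Theorem 3 adds a volume count in the spirit of Rissanen [15], and the view of the backlog as an estimate of a Lagrange multiplier [1], [16]. No theorem of [1] is used.

Section II sets up the model. Section III states the entropy bound and its attainment, and Section IV treats queue-length based policies. Examples follow in Section V and conclusions in Section VI. The proofs are in the Appendix.

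**Notations.** Vector inequalities and $\lfloor\cdot\rfloor$ act coordinatewise, and $|\cdot|$ is the Euclidean norm. Logarithms are natural. Shannon entropy is $H$ and differential entropy is $\operatorname{Ent}$. The positive constants $c,C$ may change between lines and depend on neither the load nor the policy.

## II. System Model

### A. Physical layer

The channel states $h(n)$ are i.i.d. In state $h$, the rate vector is chosen from a nonempty compact set $\mathcal C(h)\subset\mathbb R^M_+$. These sets are measurable in $h$ and uniformly bounded. A feasible vector remains feasible when a coordinate is set to zero. Convexity is not required. Put

$$\varphi_h(\mu)=\max_{r\in\mathcal C(h)}\mu^Tr,\qquad \varphi(\mu)=\mathbb E\varphi_h(\mu).$$

The ergodic rate region and the *slack* of a rate vector $\rho$ are

$$\mathcal C=\{r\in\mathbb R^M:\mu^Tr\le\varphi(\mu)\text{ for all }\mu\ge0\},\qquad g_\rho(\mu)=\varphi(\mu)-\mu^T\rho .$$

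The slack is convex, Lipschitz and positively homogeneous. For $\rho\in\operatorname{int}\mathcal C$, it is positive on $\mathbb R_+^M\setminus\{0\}$.

### B. Medium access control layer

The arrivals $a(n)\ge0$ are i.i.d., bounded and independent of the channel, with mean $\rho$. The queues start empty and obey

$$q(n+1)=[q(n)+a(n)-r(n)]^+=q(n)+a(n)-r(n)+z(n),$$

where $z(n)\ge0$ is unused service.

A *policy* chooses $r(n)\in\mathcal C(h(n))$ from the past, $h(n)$ and independent randomness. It does not see $a(n)$ in advance. A policy *with weights* $\mu(q)$ maximizes $\mu(q(n))^Tr$ over $\mathcal C(h(n))$. MaxWeight has $\mu(q)=q$.

Performance is measured in a *typical slot* $n$, drawn independently and uniformly from $\{0,\dots,N-1\}$. We write $q=q(n)$, and $N$ tends to infinity before any other limit.

**Definition 1.** A policy is *stable* if $\limsup_{N\to\infty}\mathbb E|q|<\infty$.

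### C. Heavy traffic and queue entropy

Fix the channel and take a uniformly bounded sequence of arrival laws with

$$\rho\in\operatorname{int}\mathcal C,\qquad \rho\to r^*\in\partial\mathcal C,\qquad \operatorname{Cov}a\to\Sigma_a\succ0 .$$

Let $\mathcal K=\{\mu\ge0:g_{r^*}(\mu)=0\}$ be the normal cone at $r^*$. We allow two types of boundary point.

**Type E (exposed).** For some unit vector $\theta>0$, the point $r^*$ is the only maximizer of $\theta^Tr$ on $\mathcal C$. Set $m=M$, $U=I$ and $\mathcal Y=\mathbb R^M_+$.

**Type P (polyhedral).** There are finitely many channel states, each of positive probability and with finitely many rate vectors. The point $r^*$ is arbitrary. Let $\theta$ be a unit vector in the relative interior of $\mathcal K$. Let the $m$ rows of $U$ be a basis of $\operatorname{span}\mathcal K$, and set $\mathcal Y=\{y:U^Ty\in\mathcal K\}$.

The *workload* is $X=Uq\in\mathbb R^m$. With $r^*(h)$ a measurable maximizer of $\theta^Tr$ on $\mathcal C(h)$, the *fluctuation matrix* is

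$$\Sigma=U\bigl(\Sigma_a+\operatorname{Cov}r^*(h)\bigr)U^T .$$

It does not depend on the choice of maximizer (see the proof of Lemma 1).

**Definition 2.** The *queue entropy at resolution* $s>0$ is

$$\mathcal H_s=H(\lfloor X/s\rfloor)+m\log s .$$

Its lower and upper limits as $N\to\infty$ are $\underline{\mathcal H}_s$ and $\overline{\mathcal H}_s$.

The first term is the information in a report of the quantized workload. The number $e^{\mathcal H_s}$ is the effective volume that the workload occupies.

## III. The Entropy Bound

Define

$$Z(\rho)=\int_{\mathcal Y}e^{-g_\rho(U^Ty)}dy,\qquad \mathcal H^*(\rho)=m+\log Z(\rho)+\log\det(\Sigma/2).$$

By homogeneity, $Z(\rho)$ is $m!$ times the volume of $\{y\in\mathcal Y:g_\rho(U^Ty)\le1\}$. For type E, this set is the polar of $\mathcal C-\rho$.

**Theorem 1.** *Let $r^*$ be of type E or P. For every sequence of stable policies and every $s\ge1$,*

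$$\liminf_{\rho\to r^*}\bigl(\underline{\mathcal H}_s-\mathcal H^*(\rho)\bigr)\ge-Cs^{-1/3}.$$

*Proof.* See Appendix A. ∎

For one queue with slack $\epsilon$ and variance $\sigma^2$, we have $\mathcal H^*=1+\log(\sigma^2/2\epsilon)$. This is the entropy of Kingman's exponential law.

Attaining the bound for correlated fluctuations requires a modification of the quadratic potential. Suppose $\Sigma\theta>0$. Let $\mathcal G$ be a closed circular cone of positive aperture around $\Sigma\theta$, all of whose nonzero points are strictly positive. Put

$$V(q)=\tfrac12q^T\Sigma^{-1}q+\Lambda\operatorname{dist}(q,\mathcal G)^2.\tag{1}$$

For large $\Lambda$, the second term keeps empty queues from receiving positive weight, a requirement familiar from [1], [3].

**Theorem 2.** *Suppose that one of the following holds.*

1. *The point $r^*$ is of type E or P, $\Sigma=UDU^T$ for a positive diagonal matrix $D$, and the weights are $D^{-1}q$.*
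2. *The point $r^*$ is of type E, $\mathcal K$ is the ray through $\theta$, and $\Sigma\theta>0$. The weights are $\nabla V(q)$, with $\Lambda$ a sufficiently large constant.*

*Then the policy is stable, and for every $s>0$,*

$$\limsup_{\rho\to r^*}\bigl(\overline{\mathcal H}_s-\mathcal H^*(\rho)\bigr)\le0 .$$

*Proof.* See Appendix B. ∎

In these cases $\mathcal H^*$ is the minimum over all stable policies, with an additive error that vanishes as $\rho\to r^*$ and then $s\to\infty$. Condition 1 holds without fading if the users' arrivals are uncorrelated. It also holds whenever $m=1$, with $D$ a multiple of the identity.

The reason for equality is easiest to see for type E and $\Sigma=\sigma^2I$. Away from empty queues, MaxWeight has drift $-\nabla g_\rho(q)$, which suggests the density $e^{-2g_\rho/\sigma^2}$. The proof of Theorem 1 transports the backlog law of an arbitrary policy to this density. Its inequalities are tight when the transport is the identity.

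**Corollary 1.** *Let $r^*$ be of type P, let $\rho=(1-\delta)r^*$ with $\delta\downarrow0$, and put $Z_1=\int_{\mathcal Y}e^{-y^TUr^*}dy$.*

1. *If the linear cost $\chi$ is positive on $U\mathbb R_+^M\setminus\{0\}$, every sequence of stable policies satisfies*
$$\liminf\delta\,\mathbb E\chi(X)\ge\frac m2\left(\frac{Z_1\det\Sigma}{\int_{U\mathbb R^M_+}e^{-\chi}}\right)^{1/m}.$$
2. *Under Condition 1 of Theorem 2, $2\delta\Sigma^{-1}X$ converges in law to the density $e^{-y^TUr^*}/Z_1$ on $\mathcal Y$.*

*Proof.* See Appendix B. ∎

## IV. Limits of Queue-Length Based Policies

A policy is *queue-length based* if $r(n)$ is a fixed measurable function of $h(n)$, $q(n)$ and fresh randomness. It need not maximize a weighted sum rate or be continuous.

Let $M\ge2$, and let $\Theta$ be a compact set of strictly positive unit vectors, with surface area $|\Theta|>0$. We assume:

- **(A1)** The function $\varphi$ is $C^2$ near $\Theta$. For $\theta\in\Theta$, its Hessian restricted to $\theta^\perp$, denoted $A(\theta)$, is positive definite.
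- **(A2)** The arrivals equal $\rho=\nabla\varphi(\theta)-\epsilon\theta$ plus a bounded zero-mean noise of fixed law. They are nonnegative for all $\theta\in\Theta$ and small $\epsilon>0$. The noise has a density $f$ with $\int|f(x+v)-f(x)|dx\le C|v|$.

Each $r^*=\nabla\varphi(\theta)$ is of type E, with fluctuation matrix $\Sigma=\Sigma(\theta)$. The density assumption prevents a scheduler from storing information in the fine digits of the queue lengths.

The policy may be designed using $\epsilon$, $\Theta$, the channel law and the noise law. It must be the same for all $\theta$. For a norm $\|\cdot\|$, define

$$J_\epsilon(\theta)=\epsilon\limsup_{N\to\infty}\mathbb E\|q\|.$$

A family of policies *collapses* if for each $\theta$ there is a vector $\tau$ with $\theta^T\tau=1$ and

$$\epsilon\limsup_{N\to\infty}\mathbb E|q-(\theta^Tq)\tau|\to0 .$$

Let $\langle\cdot\rangle$ be the uniform average over $\Theta$, and set

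$$\omega=M\operatorname{vol}\{x\ge0:\|x\|\le1\},\qquad \alpha=\Bigl(\frac{|\Theta|}{\omega}\Bigr)^{1/M},\qquad \bar\sigma^2=\exp\Bigl\langle\frac{\log\det\Sigma}{M}\Bigr\rangle .$$

**Theorem 3.** *Assume (A1) and (A2).*

1. *Every family of queue-length based policies satisfies*
$$\liminf_{\epsilon\to0}\langle J_\epsilon\rangle\ge2^{1/(2M)}\,\frac M4\,\alpha\bar\sigma^2 .$$
2. *If the norm is Euclidean and the family collapses, then*
$$\liminf_{\epsilon\to0}\langle J_\epsilon\rangle\ge\frac M4\,\alpha\bar\sigma^2+\frac14\langle\theta^T\Sigma\theta\rangle .$$
3. *If $\Sigma=\sigma^2I$ on $\Theta$, then MaxWeight collapses and, uniformly on $\Theta$,*
$$J_\epsilon(\theta)\to\frac{M+1}4\,\sigma^2\|\theta\|.$$

*Proof.* See Appendix C. ∎

For the Euclidean norm, $\alpha^M$ is the fraction of positive directions that lie in $\Theta$. Let $\Sigma=\sigma^2I$. If $\alpha^M\ge1/\sqrt2$, the best constant lies between $M\sigma^2/4$ and $(M+1)\sigma^2/4$, whereas the pooled single queue gives only $\sigma^2/2$. Among collapsing policies, MaxWeight is within a factor $1/\alpha$ of the optimum.

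The proof makes the observation of [1] quantitative. A queue state is useful only for loads whose normal is close to the one served in that state. By the entropy bound, each load needs a definite volume of useful states. All these volumes must fit into one orthant, so they cannot all lie near the origin.

## V. Applications

### A. Fading time-division broadcast

Suppose one user is served per slot, user $i$ at rate $R_i$, and $R$ has a positive density on a cube $(0,R_{\max})^M$. For any $\theta>0$, ties among the $\theta_iR_i$ have probability zero, so the corresponding $r^*$ is of type E. A weight vector not parallel to $\theta$ strictly prefers a different user with positive probability. Hence $\mathcal K$ is a ray.

Theorems 1 and 2 therefore determine the minimum entropy whenever $\Sigma\theta>0$. For exchangeable users at the sum-rate point, this holds because $\theta$ is an eigenvector of $\Sigma\succ0$.

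### B. Orthogonal Gaussian subchannels

Let each user have a nonfading subchannel, with the power constraint $\sum_i(e^{r_i}-1)\le\hat P$. Given $\Theta$, for large $\hat P$ we have

$$r_i^*=\log\frac{(\hat P+M)\theta_i}{\|\theta\|_1},\qquad \nabla^2\varphi=\operatorname{diag}(1/\theta_i)-\frac{\mathbf 1\mathbf 1^T}{\|\theta\|_1}.$$

Thus (A1) holds. Take independent, identically distributed uniform arrival noises. For large $\hat P$, (A2) holds and $\Sigma=\sigma^2I$, so all three theorems apply to ordinary MaxWeight.

For the total backlog $\|q\|_1$, which determines mean delay, $\omega=1/(M-1)!$. As $\Theta$ fills the positive sphere, with $\hat P$ growing accordingly, $\alpha^M\to\pi^{(M-1)/2}\Gamma(\frac{M+1}2)$. For large $M$ this gives $\alpha\sim\sqrt{\pi M/2e}$, while $\langle\|\theta\|_1\rangle\sim\sqrt{2M/\pi}$. In these limits, the ratio between MaxWeight and the converse tends to $2\sqrt e/\pi<1.05$.

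### C. Input-queued switch

Consider an $L\times L$ switch, $L\ge2$, with independent Bernoulli arrivals of rate $(1-\delta)/L$. This is type P with $m=2L-1$ and $\mathcal K=\{(u_i+v_j)_{ij}:u,v\ge0\}$. The workload consists of the row sums $R_i$ and the column sums $R'_j$, with one omitted. MaxWeight minimizes its entropy, and Corollary 1 gives its limit law (compare the diffusion and transform analyses in [7], [9]).

Let $\chi$ be the total backlog. The variances tend to $\sigma^2=(L-1)/L^2$, and the substitution $x=\Sigma y$ gives

$$Z_1\det\Sigma=(L\sigma^2)^m\int_{U\mathcal K}e^{-\chi}.$$

A workload of total one lies in $U\mathcal K$ exactly when $\min R_i+\min R'_j\ge1/L$. For $R$ uniform on the simplex, $\Pr\{L\min R_i>x\}=(1-x)^{L-1}$. The volume fraction of $U\mathcal K$ is therefore

$$\int_0^1(L-1)(1-x)^{L-2}x^{L-1}dx=\binom{2L-2}{L-1}^{-1}.$$

Every sequence of stable policies thus satisfies

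$$\liminf\delta\,\mathbb E\|q\|_1\ge\frac{(2L-1)(L-1)}{2L}\binom{2L-2}{L-1}^{-1/(2L-1)}.$$

This exceeds the pooled bound $(L-1)/2$ of [8] for every $L\ge2$, because $\binom{2L-2}{L-1}\le2^{2L-3}<2^{2L-1}/e<(2-1/L)^{2L-1}$.

## VI. Conclusions

At exposed points and on polyhedral faces, the workload entropy has an explicit heavy-traffic lower bound. Under the covariance conditions of Theorem 2, weighted sum rate maximization attains it. On smooth curved regions, the same bound controls the mean backlog of queue-length based policies.

Several cases remain open. We have not determined the minimum entropy for general covariances, or at points with both flat and curved directions. Nor have we closed the gap between $M$ and $M+1$ in Theorem 3 for policies that do not collapse.

## VII. Appendix

We drop the index of the typical slot and write $q'=q(n+1)$, $\xi=a-r$, $g=g_\rho$ and $g_*=g_{r^*}$. The field $\mathcal F$ contains the slot index and the history before that slot, and $\bar r=\mathbb E[r\mid\mathcal F]$.

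Estimates hold for all $N$ beyond a threshold that may depend on the load, the policy and the fixed parameters. The symbol $o(1)$ refers to the subsequent heavy-traffic limit.

Stability and bounded increments imply $\mathbb E|q(N)|=o(N)$. Indeed, if $\mathbb E|q(N)|\ge\eta N$, the average over the preceding slots is at least of order $\eta^2N$. Telescoping gives, for Lipschitz $\psi$,

$$|\mathbb E\psi(q')-\mathbb E\psi(q)|\le\operatorname{Lip}(\psi)\,\mathbb E|q(N)|/N\longrightarrow0 .\tag{2}$$

We also use Gibbs' inequality,

$$\operatorname{Ent}(Y)\le\mathbb EF(Y)+\log\int e^{-F},\tag{3}$$

where the integral is over any set containing $Y$. Its gap is the relative entropy of $Y$ with respect to the density proportional to $e^{-F}$.

Finally, let $\hat X$ be uniform on the quantization cell of $X$. Then $\mathcal H_s=\operatorname{Ent}(\hat X)$ and $|\hat X-X|\le s\sqrt m$.

### A. Proof of Theorem 1

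We first show that all stable policies have the same fluctuations. Put

$$\epsilon=\theta^T(r^*-\rho),\qquad \ell=\theta^T(r^*(h)-r)\ge0,\qquad S=\mathbb E[U\xi\xi^TU^T\mid\mathcal F].$$

**Lemma 1.** *Every stable policy satisfies*

$$\mathbb E\ell+\mathbb E\theta^Tz=(1+o(1))\epsilon.\tag{4}$$

*Moreover, $S\succeq cI$, and $\mathbb E|U(r-r^*(h))|$ and $\mathbb E|S-\Sigma|$ tend to zero. Under (A1) and (A2), both are at most $C\sqrt\epsilon$, uniformly on $\Theta$. For type P, $\Pr\{\ell>0\}\le C\epsilon$.*

*Proof.* Equation (4) is (2) for $\psi(q)=\theta^Tq$.

For type E, every subgradient of $\varphi$ at $\theta$ maximizes $\theta^Tr$ on $\mathcal C$. Hence $\varphi$ is differentiable at $\theta$, and $\nabla\varphi(\theta)=\mathbb Er^*(h)=r^*$. For a signed coordinate vector $v$ and $t>0$, feasibility of $r$ gives

$$t\,v^T(r-r^*(h))\le\ell+\bigl[\varphi_h(\theta+tv)-\varphi_h(\theta)-t\,v^Tr^*(h)\bigr].$$

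Both terms on the right are nonnegative. The bracket has mean $o(t)$ as $t\to0$, so

$$\mathbb E|r-r^*(h)|\le C\epsilon/t+o(t)/t.$$

Under (A1), the bracket has mean $O(t^2)$. Take $t=\sqrt\epsilon$. The same inequality with $\ell=0$ shows that the maximizer is almost surely unique.

For type P, $\varphi$ is linear on $\mathcal K$, so each convex summand $\varphi_h$ is linear there. If $\ell=0$, the function $\varphi_h(\mu)-\mu^Tr$ is linear and nonnegative on $\mathcal K$ and vanishes at the relative interior point $\theta$. It therefore vanishes on $\mathcal K$. Thus $\ell=0$ implies $Ur=Ur^*(h)$, and $U\mathbb Er^*(h)=Ur^*$. Since $\ell$ takes finitely many values, (4) gives $\Pr\{\ell>0\}\le C\epsilon$.

In both cases, replacing $r$ by $r^*(h)$ in $S$ yields a deterministic matrix tending to $\Sigma$. Under (A2), its distance from $\Sigma$ is $O(\epsilon^2)$. The replacement costs at most $C\,\mathbb E|U(r-r^*(h))|$ in mean. Lastly, independence of $a$ gives $S\succeq U\operatorname{Cov}(a)U^T$. ∎

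We need the following theorem of Brenier and McCann [17]. Given probability densities $f_0,\nu$ on $\mathbb R^m$, there is a convex function $\psi_0$ whose gradient carries $f_0$ to $\nu$, and

$$f_0(x)=\nu(\nabla\psi_0(x))\det D^2\psi_0(x)\quad\text{for }f_0\text{-almost every }x.\tag{5}$$

Here $D^2\psi_0$ is the density of the absolutely continuous part of the distributional Hessian. That Hessian is a positive semidefinite matrix measure.

Let $G\in\mathbb R^m$ be independent of the system, with density $2^{-m}e^{-\|x\|_1}$.

**Lemma 2.** *For fixed $t>0$, every stable policy satisfies*

$$\operatorname{Ent}(X+tG)\ge\mathcal H^*(\rho)-C/t-o(1).$$

*Under (A1) and (A2), the error is uniform on $\Theta$.*

*Proof.* Let $\nu$ be the density proportional to $e^{-g(U^Ty)}$ on $\mathcal Y\cap\{|y|\le R\}$. Let $Z_R$ be its normalizing constant and $\gamma_R$ the mean of $g(U^Ty)$ under $\nu$. Then $\operatorname{Ent}(\nu)=\gamma_R+\log Z_R$. As $R\to\infty$, we have $Z_R\to Z(\rho)$ and, by homogeneity, $\gamma_R\to m$.

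The density $f_0$ of $X+tG$ is positive, bounded and of finite entropy. Take $\psi_0$ as in (5). It is finite everywhere and $R$-Lipschitz. Define

$$\psi(x)=\mathbb E\psi_0(x+tG).$$

This function is convex, $C^2$ and $R$-Lipschitz, with gradient in $\mathcal Y$. Its Hessian is the Hessian measure of $\psi_0$ convolved with the density of $tG$. Consequently,

$$\nabla^2\psi(x+v)\succeq e^{-\|v\|_1/t}\nabla^2\psi(x),\qquad \nabla^2\psi(x)\succeq\mathbb ED^2\psi_0(x+tG).\tag{6}$$

For $y\in\mathcal Y$ we have $y^TUz\ge0$, so unused service can only increase $\psi$. Let $b$ bound $\|U\xi\|_1$. Taylor's formula and (6) give

$$\psi(Uq')\ge\psi(X)+\nabla\psi(X)^TU\xi+\tfrac12e^{-b/t}(U\xi)^T\nabla^2\psi(X)\,U\xi .$$

Whatever the policy does, the linear term has conditional mean at least $-g(U^T\nabla\psi(X))$. By Jensen's inequality,

$$\mathbb Eg(U^T\nabla\psi(X))\le\mathbb Eg(U^T\nabla\psi_0(X+tG))=\gamma_R.$$

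Although $\psi$ depends on $N$, its Lipschitz bound does not. Hence (2) and (6) imply

$$\mathbb E\operatorname{tr}\bigl(\tfrac12S\,D^2\psi_0(X+tG)\bigr)\le e^{b/t}(\gamma_R+\eta_N),\qquad\eta_N\to0 .$$

For positive semidefinite matrices, $\operatorname{tr}(BB')\ge m(\det B\det B')^{1/m}$. By Jensen's inequality and (5), the left side is therefore at least

$$m\exp\frac{\mathbb E\log\det(S/2)+\operatorname{Ent}(\nu)-\operatorname{Ent}(X+tG)}m .$$

Take logarithms, let $N\to\infty$, and then let $R\to\infty$. This yields

$$\liminf_{N\to\infty}\bigl[\operatorname{Ent}(X+tG)-\mathbb E\log\det(S/2)\bigr]\ge m+\log Z(\rho)-mb/t.$$

By Lemma 1, $\mathbb E\log\det S=\log\det\Sigma+o(1)$. ∎

To finish, condition on the cell of $X$. The $i$th coordinate of $X+tG$ is then within $t|G_i|$ of a fixed interval of length $s$. Apply (3), with $F$ the distance to that interval divided by $u>0$. The coordinate has entropy at most $\log(s+2u)+t/u$. Thus

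$$\operatorname{Ent}(X+tG)\le H(\lfloor X/s\rfloor)+m\log(s+2u)+mt/u\le\mathcal H_s+m(2u/s+t/u).$$

Choose $t=s^{1/3}$ and $u=s^{2/3}$, and apply Lemma 2. ∎

### B. Proof of Theorem 2 and Corollary 1

For type E we need to know that bounded displacements of $q$ do not matter.

**Lemma 3.** *Let $r^*$ be of type E and let the policies be stable. Let $\psi$ be convex, possibly load dependent, with bounded Lipschitz constant. Let $p$ be an $\mathcal F$-measurable subgradient of $\psi$ at $q$, and put $B(v)=\psi(q+v)-\psi(q)-p^Tv$. For fixed $R$,*

$$\mathbb E\sup_{|v|\le R}B(v)\to0 .$$

*In particular, $|q|\to\infty$ in probability.*

*Proof.* Let $\zeta=\sum_{j=0}^{T-1}\bigl(a(n+j)-r^*(h(n+j))\bigr)$. It is independent of $\mathcal F$. Its summands are bounded, have covariance at least $cI$, and have mean tending to zero. By the Berry–Esseen theorem, we can fix $T$ so that eventually $\Pr\{u^T\zeta\ge R\}\ge1/4$ for all unit vectors $u$.

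Lemma 1 gives $\mathbb E|q(n+T)-q-\zeta|\to0$. Telescoping as in (2), and using $\mathbb E\zeta\to0$, we obtain $\mathbb EB(\zeta)\to0$.

The function $B$ is nonnegative and convex. It is at least $B(v)$ on some half-space whose boundary contains $v$. Hence $B(v)\le4\,\mathbb E[B(\zeta)\mid\mathcal F]$ for all $|v|\le R$, which proves the first claim.

For the second, take $\psi=|\cdot|$. If $|q|\le R-1$ and $|v|=R$, then $B(v)+B(-v)\ge2$. ∎

**Type E.** Under Condition 1, use (1) with $\mathcal G=\mathbb R^M$, so that $\nabla V=D^{-1}q$.

In both cases $\partial_iV(q)\le0$ whenever $q\ge0$ and $q_i=0$. Under Condition 2, the projection of $q\ge0$ onto $\mathcal G$ has all coordinates at least $c|q|$. Hence $\partial_iV\le(C-2c\Lambda)|q|$, which is nonpositive for large $\Lambda$. Since $z_i>0$ implies $q_i'=0$, convexity gives $V(q')\le V(q+\xi)$.

Let $\mathcal E_R$ be the event that the ball of radius $R$ around $q$ is not contained in $\mathcal G$. Take $R$ larger than the bound on $|\xi|$. The linear term in the expansion of $V(q+\xi)$ has conditional mean $-g(\nabla V(q))$. Summing over slots, with $V\ge0$ and $V(0)=0$, gives

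$$2\,\mathbb Eg(\nabla V(q))\le\mathbb E\operatorname{tr}(\Sigma^{-1}S)+C\Pr(\mathcal E_R).\tag{7}$$

Bounded nonnegative arrivals with $\Sigma_a\succ0$ force $r^*>0$. Since rates can be set to zero, $g(\mu)=g(\mu^+)+\rho^T(-\mu)^+$. Thus $g$ is positive on $\mathbb R^M\setminus\{0\}$, and $g_*$ vanishes only on $\mathcal K$. Also $|\nabla V(q)|\ge c|q|$, so (7) proves stability.

Next, $\Pr(\mathcal E_R)\to0$ for every fixed $R$. Only Condition 2 needs an argument. With $\mu=\nabla V(q)$,

$$g_*(\mu)=\mu^T(\bar r-r^*)\le|\mu|\,|\bar r-r^*|.$$

By Lemmas 1 and 3, $|q|\to\infty$ and $\mu/|\mu|\to\theta$ in probability. The map $\nabla V$ is a homogeneous homeomorphism sending $\Sigma\theta$ to $\theta$. So the direction of $q$ tends to the axis of $\mathcal G$, which proves the claim. The right side of (7) is therefore $M+o(1)$.

Apply Lemma 3 to $\psi(x)=g(\Sigma^{-1}x)$ with $R\ge s\sqrt M$. Outside $\mathcal E_R$, this function equals $g\circ\nabla V$ on the ball around $q$. It has there the subgradient $\Sigma^{-1}(\bar r-\rho)$ at $q$, which tends to zero in mean. On $\mathcal E_R$, use that $g\circ\nabla V$ is Lipschitz. We conclude that

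$$2\,\mathbb Eg(\nabla V(\hat X))\le M+o(1).$$

By (3),

$$\mathcal H_s\le M+o(1)+\log\int_{\mathbb R^M_+}e^{-2g(\nabla V(x))}dx .$$

Under Condition 1, the integral is $\det(\Sigma/2)Z(\rho)$.

Under Condition 2, $\nabla V$ is bi-Lipschitz with Jacobian at least $\det\Sigma^{-1}$. The integral is thus at most $\det(\Sigma/2)\int_{\mathbb R^M}e^{-g}$. Outside the orthant, eventually $g(\mu)\ge c|\mu|$, so this part contributes $O(1)$. Meanwhile $Z(\rho)\to\infty$ by Fatou's lemma, since $g_*$ is bounded on a tube around the ray $\mathcal K$. This proves the theorem for type E.

**Type P.** Measure queue $i$ in units of $\sqrt{D_{ii}}$ and replace $U$ by $UD^{1/2}$. This leaves $X$, $\Sigma$, $\mathcal Y$ and $Z$ unchanged, so we may assume $D=I$. The drift of $|q|^2$ gives $\mathbb Eg(q)\le C$, and hence stability.

Let $p$ be the projection of $q$ onto $\mathcal K$ and $\Delta=|q-p|$. Define $p',\Delta'$ likewise for $q'$. We first bound $\Delta$ by the drift method of [6], [8]. Hoffman's bound [18] says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Here it gives $g_*(q)\ge c\Delta$. Since $q^T(\bar r-r^*)=g_*(q)$ and $p^T(\bar r-r^*)\le0$, eventually

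$$(q-p)^T(\bar r-\rho)\ge c\Delta/2 .$$

Because $p\ge0$, we have $\Delta'\le|q-p+\xi|$, and so

$$\Delta'^3\le\Delta^3+3\Delta(q-p)^T\xi+C(\Delta+1).$$

Summing over slots gives $\mathbb E\Delta^2\le C(\mathbb E\Delta+1)$. Hence $\mathbb E\Delta^2\le C$.

The function $q\mapsto|p|^2/2$ is convex with 1-Lipschitz gradient $p$. It depends only on the component of $q$ in $\operatorname{span}\mathcal K$. Therefore

$$\tfrac12|p'|^2\le\tfrac12|p|^2+p^T\xi+\tfrac12(U\xi)^T\Sigma^{-1}U\xi+p'^Tz.$$

If $z_i>0$, then $p_i'\le\Delta'\le\Delta+C$. If $\theta_i=0$, then $p_i'=0$. Thus $p'^Tz\le C(\Delta+1)\theta^Tz$.

The shortfall $p^T(r^*(h)-r)$ vanishes when $\ell=0$. It is always at most $C\Delta$, since $q^T(r^*(h)-r)\le0$. By Lemma 1 and the Cauchy–Schwarz inequality, both the shortfall and $p'^Tz$ have mean $o(1)$. Summing over slots now gives

$$2\,\mathbb Eg(p)\le m+o(1).\tag{8}$$

Write $p=U^Ty$ and $u=U(r^*-\rho)$, so that $g(p)=u^Ty$ and $u\to0$. The vector $\hat y=\Sigma^{-1}\hat X$ satisfies $|\hat y-y|\le C(\Delta+s)$. Fix $y_0\in\operatorname{int}\mathcal Y$ and define

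$$T(x)=\min\{t\ge0:x+ty_0\in\mathcal Y\},\qquad F(x)=2u^Tx+\lambda T(x),\qquad\lambda=|u|^{1/2}.$$

Since $T(x)\le C\operatorname{dist}(x,\mathcal Y)$, inequality (8) gives $\mathbb EF(\hat y)\le m+o(1)$. Since $\{T\le t\}=\mathcal Y-ty_0$,

$$\int_{\mathbb R^m}e^{-F}=2^{-m}Z(\rho)\int_0^\infty\lambda e^{-\lambda t+2tu^Ty_0}dt=(1+o(1))\,2^{-m}Z(\rho).\tag{9}$$

Apply (3) and use $\mathcal H_s=\operatorname{Ent}(\hat y)+\log\det\Sigma$. This proves Theorem 2. ∎

*Proof of Corollary 1.* Here $Z(\rho)=\delta^{-m}Z_1$. For fixed $s$, a fixed translation moves $\hat X$ into the cone $U\mathbb R^M_+$. Applying (3) with the best multiple of $\chi$ gives

$$\mathcal H_s\le m+m\log\frac{\mathbb E\chi(X)+Cs}{m}+\log\int_{U\mathbb R^M_+}e^{-\chi}.$$

Combine this with Theorem 1 and let $s\to\infty$ to obtain part 1.

For part 2, Theorem 1 bounds the gap in the application of (3) to $\hat y$ by $Cs^{-1/3}+o(1)$. By Pinsker's inequality and (9), the law of $2\delta\hat y$ is within $Cs^{-1/6}+o(1)$ of the stated density in total variation. Since $\delta|\hat X-X|\to0$ for every $s$, the claim follows. ∎

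### C. Proof of Theorem 3

Put $d=M-1$ and $k=(M+1)/2$. Estimates are uniform on $\Theta$ unless stated otherwise. On the orthant, $\theta^Tx\ge c_0|x|$, where $c_0>0$ is the smallest coordinate occurring in $\Theta$. We have $g(\mu)=g_*(\mu)+\epsilon\theta^T\mu$. Assumption (A1), convexity and homogeneity give

$$g_*(u\theta+y)\ge c|y|^2/u\qquad(u>0,\ y\perp\theta,\ u\theta+y\ge0).\tag{10}$$

We begin with two integrals whose curvature factors will cancel.

**Lemma 4.** *For every sufficiently small real $\eta$, as $\epsilon\to0$,*

$$\epsilon^k\sqrt{\det A}\int_{\mathbb R_+^M}e^{-g(\mu)+\eta\epsilon\|\mu\|}d\mu\to\Gamma(k)(2\pi)^{d/2}(1-\eta\|\theta\|)^{-k}.\tag{11}$$

*Also, as $u\to\infty$,*

$$\sup_{r\in\mathcal C,\ r\ge0}\int_\Theta\sqrt{\det A(\theta)}\,e^{-ug_r(\theta)}d\theta\le(1+o(1))(2\pi/u)^{d/2}.\tag{12}$$

*Proof.* In (11), substitute $\mu=u\theta/\epsilon+v/\sqrt\epsilon$ with $v\perp\theta$. The Jacobian is $\epsilon^{-k}$, and the exponent tends to $-(1-\eta\|\theta\|)u-v^TAv/2u$. By (10), the integrand is at most $e^{-u/2-c|v|^2/u}$. Dominated convergence proves the limit. The same argument along convergent sequences of $\theta$ proves uniformity.

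For (12), it suffices to consider $u_j\to\infty$ and $r_j\to r_0$. If $g_{r_0}>0$ on $\Theta$, the integral is exponentially small. Otherwise $r_0=\nabla\varphi(\theta_0)$ for some $\theta_0\in\Theta$. By (10), the contribution outside any neighborhood of $\theta_0$ is then exponentially small.

Parametrize a small neighborhood by $\theta=(\theta_0+y)/|\theta_0+y|$, with $y$ in a ball of $\theta_0^\perp$. For large $j$, the nonnegative convex function $y\mapsto g_{r_j}(\theta_0+y)$ has an interior minimizer $y_j$. Given $\eta>0$, on a small enough ball it is at least

$$\tfrac12(1-\eta)(y-y_j)^TA(\theta_0)(y-y_j).$$

The normalization, the Jacobian and $\det A(\theta)/\det A(\theta_0)$ all tend to one as the ball shrinks. The Gaussian integral gives (12). ∎

**Lemma 5.** *For a stable policy and fixed $t$, the laws of $q$ and $q+tG$ are within $C(1+t)\epsilon^{1/6}$ in total variation.*

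*Proof.* By (A2), each $a_i$ has a bounded density. Conditioning on $q$ and $r$, and using (4), gives

$$\Pr\{z_i>0\}\le\Pr\{0<z_i\le\sqrt\epsilon\}+\mathbb Ez_i/\sqrt\epsilon\le C\sqrt\epsilon .$$

By (A2) and Lemma 1, the laws of $q+a-r$ and $q+a-r^*(h)$ are within $C\sqrt\epsilon$. The laws of $q$ and $q'$ are within $1/N$. Let $\pi_q$ be the law of $q$ and $\varrho$ the law of $a-r^*(h)$. Iterating these bounds gives

$$\|\pi_q-\pi_q*\varrho^{*T}\|_{TV}\le CT\sqrt\epsilon .$$

We now use Mineka's coupling [19]. For $|v|$ below a fixed constant, $f_1=\min(f,f(\cdot+v))$ has mass at least $1/2$, and $f\ge\frac12(f_1+f_1(\cdot-v))$. So, with probability at least $1/2$, an arrival contains an independent fair coin that adds $0$ or $v$. A sum of $j$ fair coins and its unit shift are within $C/\sqrt{j+1}$. Therefore $\varrho^{*T}$ and its shift by $v$ are within $C/\sqrt T$.

Take $T=\lceil\epsilon^{-1/3}\rceil$ and split a general $v$ into short steps. Then $\pi_q$ and its shift by $v$ are within $C(1+|v|)\epsilon^{1/6}$. Average over $v=tG$. ∎

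The next lemma says how much of the state space a single load needs. Put $c_M=(e/2)^M\Gamma(k)(2\pi)^{d/2}$.

**Lemma 6.** *Fix $\lambda>0$. Uniformly over stable policies and measurable functions $\Phi\ge0$,*

$$c_M\det\Sigma\;e^{-\lambda\epsilon\mathbb E\|q\|-\mathbb E\Phi(q)}\le\epsilon^k\sqrt{\det A}\int_{\mathbb R_+^M}e^{-\lambda\epsilon\|x\|-\Phi(x)}dx+o(1).$$

*Proof.* Let $\Phi_1=\min(\Phi,M\log(1/\epsilon))$ on the orthant, and $\Phi_1=M\log(1/\epsilon)$ elsewhere. Put $F(x)=\lambda\epsilon\|x\|+\Phi_1(x)$. Since $\epsilon^{1/6}\log(1/\epsilon)\to0$, Lemma 5 gives

$$\mathbb EF(q+tG)\le\lambda\epsilon\mathbb E\|q\|+\mathbb E\Phi(q)+o(1).$$

The integral of $e^{-F}$ exceeds the integral in the statement by at most $\epsilon^M\int_{\mathbb R^M} e^{-\lambda\epsilon\|x\|}dx=O(1)$.

Apply (3) to $q+tG$, then Lemma 2 and (11) with $\eta=0$. This proves the inequality with an extra factor $e^{-C/t-o(1)}$ on the left. That side is bounded and $t$ is arbitrary, so the factor can be absorbed in the additive error. ∎

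For a queue-length based policy, $\bar r=\bar r(q)$ is a function of $q$ that does not depend on $\theta$. Put $\ell_\theta(x)=g_{\bar r(x)}(\theta)$. By (4), $\mathbb E\ell_\theta(q)\le(1+o(1))\epsilon$. Values of $\theta$ with $J_\epsilon(\theta)=\infty$ contribute zero to the left sides of (13) and (15) below, so we may assume stability.

**Part 1.** Use Lemma 6 with $\Phi=\frac{d}{2\epsilon}\ell_\theta$ and integrate over $\theta$. Exchange the integrals and apply (12) for each $x$. Since $\int_{\mathbb R_+^M}e^{-\|x\|}dx=\omega\Gamma(M)$ and $k+d/2=M$, the powers of $\epsilon$ cancel:

$$\limsup_{\epsilon\to0}\int_\Theta\det\Sigma\;e^{-\lambda J_\epsilon}d\theta\le\omega\Bigl(\frac2{e\lambda}\Bigr)^M\frac{\Gamma(M)}{\Gamma(k)}\Bigl(\frac{2e}d\Bigr)^{d/2}\le\frac\omega{\sqrt2}\Bigl(\frac4{e\lambda}\Bigr)^M.\tag{13}$$

The last step uses the duplication formula $\Gamma(M)=2^{M-1}\pi^{-1/2}\Gamma(M/2)\Gamma(k)$, and Burnside's bound $\Gamma(x+\frac12)\le\sqrt{2\pi}(x/e)^x$ at $x=d/2$.

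By Jensen's inequality, the integral in (13) is at least $|\Theta|\bar\sigma^{2M}e^{-\lambda\langle J_\epsilon\rangle}$. The choice $\lambda=4/(2^{1/(2M)}\alpha\bar\sigma^2)$ proves part 1.

**Part 2.** Put $w=\theta^Tq$, $\sigma_\theta^2=\theta^T\Sigma\theta$ and $R=\epsilon^{-2}$. Let $\psi$ be a convex function on $\mathbb R$ with $\psi'(x)=\min(x,R)$. Since $w+\theta^T\xi\ge-C$,

$$\psi(\theta^Tq')\ge\psi(w)+\psi'(w)\theta^T\xi+\tfrac12(\theta^T\xi)^2\,\mathbb I\{w\le R-C\}-C\theta^Tz.$$

The conditional mean of $\theta^T\xi$ is $\ell_\theta(q)-\epsilon$, and $\psi$ is Lipschitz on $[0,\infty)$. By (2), Lemma 1 and Markov's inequality,

$$\mathbb E[\min(w,R)\,\ell_\theta(q)]\le(1+C\epsilon)\,\epsilon\mathbb Ew-\tfrac12\sigma_\theta^2+o(1).\tag{14}$$

Let $W(x)=\min(|x|,R)$, fix $B>0$, and take

$$\Phi=\min\{\lambda W\ell_\theta,\ c_0\lambda W\ell_\theta+B\}.$$

Fix $\theta$ and put $\kappa=|\tau|\ge1$. Collapse gives $\epsilon\,\mathbb E\bigl||q|-\kappa w\bigr|\to0$. For each $\eta>0$, the event $|q|\le\kappa w+\eta/\epsilon$ therefore has probability tending to one. Use the first entry of the minimum on this event and the second entry off it. This gives

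$$\mathbb E\Phi(q)\le\lambda\kappa\,\mathbb E[\min(w,R)\ell_\theta(q)]+\lambda\eta+o(1).$$

Since $\eta$ is arbitrary, (14) yields, for each $\theta$,

$$\mathbb E\Phi(q)\le\lambda\bigl[(1+C\epsilon)J_\epsilon-\tfrac12\sigma_\theta^2\bigr]+o(1).$$

Insert this into Lemma 6 and integrate over $\theta$. On the left, the factor $1+C\epsilon$ changes the exponential by $O(\epsilon)$, and the pointwise errors vanish by bounded convergence.

On the right, use $e^{-\Phi}\le e^{-\lambda W\ell_\theta}+e^{-B}e^{-c_0\lambda W\ell_\theta}$ and (12). Bounded sets of $x$ and the set $|x|>R$ are negligible, while

$$\epsilon^k\int_{\mathbb R^M_+}e^{-\lambda\epsilon|x|}(\lambda|x|)^{-d/2}dx=\omega\Gamma(k)\lambda^{-M}.$$

Letting $B\to\infty$ after $\epsilon\to0$, we obtain

$$\limsup_{\epsilon\to0}\int_\Theta\det\Sigma\;e^{-\lambda(2J_\epsilon-\sigma_\theta^2/2)}d\theta\le\omega\Bigl(\frac2{e\lambda}\Bigr)^M.\tag{15}$$

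Jensen's inequality and the choice $\lambda=2/(\alpha\bar\sigma^2)$ prove part 2.

**Part 3.** Put $\beta=2/\sigma^2$. For MaxWeight, (7) and Lemma 1 give $\beta\,\mathbb Eg(q)\le M+o(1)$. Thus $\mathbb E\theta^Tq\le C/\epsilon$ and $\mathbb Eg_*(q)\le C$. By (10) and the Cauchy–Schwarz inequality, $\mathbb E|q-(\theta^Tq)\theta|\le C/\sqrt\epsilon$. So MaxWeight collapses.

For small $|\eta|$ and small $\lambda>0$, the function $\Phi(x)=\beta g(x)-(\beta\eta+\lambda)\epsilon\|x\|$ is nonnegative on the orthant. Lemma 6 and (11) give

$$\eta\beta\,\epsilon\mathbb E\|q\|\le-k\log(1-\eta\|\theta\|)+o(1).$$

Letting $\eta$ tend to zero from both sides shows that $J_\epsilon(\theta)\to k\|\theta\|/\beta=(M+1)\sigma^2\|\theta\|/4$, uniformly on $\Theta$. ∎
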